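# The Exact Threshold for Recovering Low-Rank Tensors from Symmetric Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many symmetric rank-one measurements with i.i.d. log-concave entries are needed to recover every real order-$\ell$ tensor of symmetric rank at most $r$ in dimension $d$. Kızıldağ showed that any number above $2\ell^2rd$ is enough, and a later dimension count lowers this to $2rd$. For fixed $\ell\ge3$ and $r\ge2$, we prove that with $2rd-1$ measurements the probability of uniform recovery tends to zero as $d\to\infty$. It therefore jumps from $o(1)$ to $1$ with a single sample. We also determine how stability emerges above the threshold. With $N=2rd-1+s$ measurements, noise is amplified by at most $\exp(O_\ell(N/s))$, for all $r$ and $d$, and for fixed $r\ge2$ the order of this exponent is optimal. The lower bounds rest on a determinant inequality for pairs of Gaussian quadratic forms and on a degeneration of low-rank tensors to a quadric.

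*Keywords:* symmetric rank, sharp threshold, stable recovery, second moment method, log-concave distributions.

## 1 Introduction

Low-rank tensors are a standard model for multi-way interactions, and a basic question is how much data determines one. We study this question in the model of Kızıldağ [Kız25].

**Symmetric Rank-One Measurements.** We identify a symmetric tensor $T$ of order $\ell\ge2$ on $\mathbb R^d$ with the form $T(x)=\langle T,x^{\otimes\ell}\rangle$. An unknown $T^*$ is observed through
$$Y_i=T^*(X_i),\qquad i=1,\dots,N.$$

**Distributional Assumption.** The $X_i$ are independent with law $\mathcal D^{\otimes d}$, where $\mathcal D$ has a log-concave density on $\mathbb R$. We rescale $\mathcal D$ to have variance one. Its mean $\mu$ is arbitrary.

**Low Symmetric Rank Tensors.** The symmetric rank $\operatorname{rank}_S(T)$ is the least number of terms in a real decomposition $T=\sum_j\lambda_ja_j^{\otimes\ell}$. We assume $\operatorname{rank}_S(T^*)\le r$.

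**Motivation.** A difference of two such tensors has $2rd$ parameters, which suggests a threshold at $2rd$. Over the reals this reasoning is unreliable, because the relevant equations may have only complex solutions. For matrices, there are indeed injective measurement systems below the parameter count [Vin15, Xu18]. A parameter count also says nothing about noise. We address both issues.

### 1.1 Connections to Two-Layer Polynomial Networks

The forms of symmetric rank at most $r$ are exactly the functions $x\mapsto\sum_{j\le r}\lambda_j\langle a_j,x\rangle^\ell$ computed by width-$r$ networks with activation $t^\ell$. Our question is thus when a random training set distinguishes all such functions.

**Notation.** Throughout, $k=2r$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix with $n$ rows, $\sigma_{\min}$ is its $n$-th singular value. The centered Gaussian density with covariance $\Sigma$ is $\gamma_\Sigma$, and $\gamma=\gamma_I$. The all-ones vector is $\mathbf 1$.

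## 2 Main Results

Consider the program
$$\min_T\ \operatorname{rank}_S(T)\quad\text{subject to}\quad T(X_i)=Y_i,\quad i\le N.\tag{1}$$
Let $\mathcal R_N$ be the event that, for every $T^*$ of symmetric rank at most $r$, the unique solution of (1) is $T^*$. The main theorem of [Kız25] states that $\mathbb P[\mathcal R_N]=1$ when $N>2\ell^2rd$. Set
$$N^*=N_\ell^*=\begin{cases}2rd,&\ell\ge3,\\ 2rd-\binom{2r}{2},&\ell=2,\end{cases}$$
where for $\ell=2$ we assume $2r\le d$.

**Theorem 2.1.**

(a) *For all $r,d$ and $N\ge N^*$, we have $\mathbb P[\mathcal R_N]=1$.*

(b) *Fix $\ell\ge2$, $r\ge2$ and $\mathcal D$. Then $\max_{N<N^*}\mathbb P[\mathcal R_N]\to0$ as $d\to\infty$.*

Section 3 outlines the proof. Part (a) also follows from [GGU25], so the new assertion is (b). It applies to every estimator, since outside $\mathcal R_N$ two admissible tensors produce the same data.

The hypothesis $r\ge2$ is needed. For $r=1$, taking $\ell$-th roots gives a linear problem with threshold $d$ when $\ell$ is odd. When $\ell$ is even it gives real phase retrieval, with threshold $2d-1$ [BCE06].

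**Implications for Neural Networks.** The proof of (b) produces a vanishing combination of $r$ powers with sign $+$ and $r$ powers with sign $-$. Hence, with $N^*-1$ samples, with high probability two width-$r$ networks compute different functions but agree on the data. This holds even if all output weights are required to equal one.

### 2.1 Stability Above the Threshold

Define
$$\kappa_N=\inf\Big\{\Big(\frac1N\sum_{i\le N}T(X_i)^2\Big)^{1/2}:\ \operatorname{rank}_S(T)\le2r,\ \|T\|_F=1\Big\}.$$
Suppose the labels carry arbitrary errors of root mean square at most $\sigma$, and relax the constraint in (1) accordingly. By the triangle inequality, every solution is within $2\sigma/\kappa_N$ of $T^*$. Splitting a near-minimizer into two tensors of rank at most $r$ shows that no estimator has worst-case error below $\sigma/\kappa_N$.

**Theorem 2.2.** *Let $N=N^*-1+s$ with $s\ge1$.*

(a) *There are $C,C'$ depending only on $\ell$ such that, for all $r,d,\mathcal D$ and $t>0$,*
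$$\mathbb P[\kappa_N\le t]\le C^Nt^{s/(2\ell)}.$$
*In particular, $\kappa_N\ge e^{-C'N/s}$ with probability at least $1-e^{-N}$.*

(b) *Fix $\ell\ge2$, $r\ge2$ and $\mathcal D$. There are $c,C>0$ such that, for every sequence $s=s(d)$,*
$$\mathbb P[\kappa_N\le Ce^{-cd/s}]\to1\qquad(d\to\infty).$$

Thus $(2+\varepsilon)rd$ samples give stable recovery with a constant depending only on $\ell$ and $\varepsilon$. For fixed $r\ge2$, the noise amplification is bounded exactly when $s=\Omega(d)$. It is polynomial in $d$ exactly when $s=\Omega(d/\log d)$, and it is exponential at the threshold.

### 2.2 A Lower Bound for All Ranks

A weaker converse holds without fixing $r$.

**Proposition 2.3.** *Let $d\ge3$ and $r\ge2$, and let $D$ be the dimension of the set of tensors of symmetric rank at most $2r$. If $N<D$, then $\mathbb P[\mathcal R_N]<1$.*

The proof is in Section 8. For $\ell\ge3$, the Alexander–Hirschowitz theorem [AH95] gives $D=\min\{2rd,\binom{d+\ell-1}{\ell}\}$, unless $(\ell,d,r)=(4,5,7)$.

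### 2.3 Comparison with Prior Work

The lower bound in [Kız25] has order $dr^{0.98}$ up to logarithms, and concerns discrete inputs with $\ell\ge101$.

Gesmundo, Grosdos and Uschmajew [GGU25] show that a point of an $n$-dimensional variety of polynomials is identified by $n+1$ generic evaluations, and that $n$ evaluations leave finitely many candidates. A finite cone is $\{0\}$, so the latter statement yields Theorem 2.1(a). It gives neither a high-probability converse over $\mathbb R$ nor a bound on $\kappa_N$.

The closest work to Theorem 2.1(b) is Li's proof [Li26] of Vinzant's conjecture: with high probability, $4d-5$ complex Gaussian measurements are not injective for phase retrieval. Our proof shares its architecture. One plants a frame near a quadratic cone, bounds a second moment while estimating a few factors crudely, and applies a quantitative implicit function theorem. Li's correlation estimate uses phase integrals on $\mathbb C^2$, and the argument uses Gaussian invariance. We need three further ingredients: an inequality for every rank (Proposition 5.1), a treatment of non-Gaussian inputs (Section 6), and a passage from matrices to higher order (Section 7). Subag [Sub23] proved related existence results for polynomial systems with independent Gaussian coefficients.

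For real phase retrieval, exponential instability at the threshold and the $d/s$ scaling of its exponent are known with sharp constants [Shm26, WHY26]. Those results use a reduction to row submatrices that is specific to that problem.

**Future Directions.** Our high-probability lower bounds keep $r$ fixed. We do not identify the constant in the exponent of $\kappa_N$, and we do not address computation.

## 3 The Road for Proving Theorems 2.1 and 2.2

The tensors of rank at most $k=2r$ are exactly the differences of two tensors of rank at most $r$. Hence $\mathcal R_N$ fails if and only if a nonzero form of rank at most $k$ vanishes at $X_1,\dots,X_N$. In particular, Theorem 2.2(a) implies Theorem 2.1(a) on letting $t\to0$. We prove Theorem 2.2(a) in Section 4.

For the lower bounds we have $k\ge4$. Define, on $\mathbb R^k$,
$$f_m(y)=\sum_{j=1}^k(-1)^jy_j^m,\qquad q(z)=\sum_{j=1}^kz_jz_{k+1-j}=z^\top Jz.$$
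The matrix $J$ is symmetric with eigenvalues $\pm1$, each of multiplicity $r$. Thus $q(z)=f_2(Oz)$ for an orthogonal $O$. We seek $A\in\mathbb R^{d\times k}$ of full column rank with $f_\ell(A^\top X_i)=0$ for all $i$.

The next lemma links all orders to the single quadric $q$. It is a border-rank identity of the kind used by Coppersmith and Winograd [CoW90].

**Lemma 3.1.** *For small $\theta>0$ there is $B_\theta\in GL_k(\mathbb R)$ with $\|B_\theta\|,\|B_\theta^{-1}\|\le\theta^{-C}$ such that, coefficientwise,*
$$F_\theta(z):=f_\ell(B_\theta z)=z_1^{\ell-2}q(z)+O(\theta).$$
*The constants depend only on $k$ and $\ell$.*

*Proof.* Let $\lambda(t)=z_1+\theta\sum_{j=2}^{k-1}t^{j-1}z_j+(\ell-1)\theta^2t^{k-1}z_k$. The coefficient of $t^{k-1}$ in $\lambda(t)^\ell$ is $\binom\ell2\theta^2z_1^{\ell-2}q(z)+O(\theta^3)$. All higher coefficients are $O(\theta^2)$. The $(k-1)$-st finite difference with step $\theta$ is therefore
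$$\sum_{j=1}^k(-1)^j\binom{k-1}{j-1}\lambda((j-1)\theta)^\ell=(k-1)!\binom\ell2\theta^{k+1}\big(z_1^{\ell-2}q(z)+O(\theta)\big).$$
Absorb the positive constants into the $\ell$-th powers. The resulting $B_\theta$ is a fixed Vandermonde matrix multiplied on both sides by diagonal matrices whose entries are positive constants times powers of $\theta$. ∎

Sections 5 and 6 show that there are many frames $V$ for which all $q(V^\top X_i)$ are tiny. This already gives Theorem 2.2(b).

For exact solutions, the quadric has only $N_2^*-1$ effective parameters, so Section 7 works in two stages. First we correct each frame so that $F_\theta$ vanishes at $N_2^*-1$ samples. Then we show that some corrected frame nearly satisfies the remaining $N_\ell^*-N_2^*$ equations, and we make these exact using the extra parameters of $f_\ell$.

We use the following standard results.

- **Log-concave densities.** Linear images of log-concave vectors are log-concave. An isotropic log-concave density on $\mathbb R^m$ is at most $C_me^{-c_m|x|}$ [KS16], and at most $1$ if $m=1$ [LV07].
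- **Carbery–Wright** [CW01]. If $X$ is log-concave and $P\ne0$ has degree at most $m$, then $\mathbb P[|P(X)|\le t(\mathbb EP(X)^2)^{1/2}]\le Cmt^{1/m}$.
- **Warren's bound** [War68, PR93]. If $n\ge D$, then $n$ real polynomials of degree at most $m$ in $D$ variables realize at most $(8emn/D)^D$ sign vectors in $\{-,0,+\}^n$.

## 4 Proof of Theorem 2.2(a)

Constants in this section depend only on $\ell$. The first lemma refines the orthogonal polynomial computation of [Kız25]. Dimension-free estimates of this kind are due to Glazer and Mikulincer [GM22].

**Lemma 4.1.** *For symmetric $T\neq0$, we have $\mathbb P[|T(X)|\le\tau\|T\|_F]\le C_0\tau^{1/\ell}$.*

*Proof.* Let $P_j$ be the monic orthogonal polynomials of $\mathcal D$ and $b_j=\mathbb EP_j^2$, so $b_0=1$. For $j\ge1$, we have $|P_j|\ge(4j)^{-j}$ outside a set of length $1/2$. Hence $b_j\ge(4j)^{-2j}/2$.

Write $T(x)=\sum_{|\alpha|=\ell}c_\alpha x^\alpha$. For $|\alpha|=\ell$, the coefficient of $\prod_aP_{\alpha_a}(x_a)$ in the orthogonal expansion of $T$ is also $c_\alpha$. At most $\ell$ of the $\alpha_a$ are nonzero, so
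$$\mathbb ET(X)^2\ge\sum_\alpha c_\alpha^2\prod_ab_{\alpha_a}\ge c\sum_\alpha c_\alpha^2\ge c\|T\|_F^2.$$
Now apply Carbery–Wright. ∎

Put $D=N^*-1$. Let $\mathcal T$ consist of the tensors $\sum_{j\le k}\pm a_j^{\otimes\ell}$ in which some entry of some $a_j$ equals $\pm1$. When $\ell=2$, require also that the first $j-1$ entries of $a_j$ vanish.

Positive multiples of $\mathcal T$ are dense among the tensors of rank at most $k$. For $\ell=2$ this follows from the $LDL^\top$ factorization, which applies when the first $k$ leading principal minors are nonzero. The set $\mathcal T$ is a union of at most $8^N$ polynomial families, each with $D$ parameters.

For $T\in\mathcal T$, the set $S_T=\{x:T(x)^2<\tau^2\|T\|_F^2\}$ has probability at most $p=C_0\tau^{1/\ell}$. Let $n=D+\lceil s/2\rceil$, and let $E$ be the event that some $S_T$ contains $X_1,\dots,X_n$. We claim that
$$\mathbb P[E]\le C^Np^{s/2}.\tag{2}$$

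We may assume $p\le1$. We use unbalanced double sampling, as in [KPW92]. Extend $X_1,\dots,X_n$ to an i.i.d. sample of size $n'=\lceil n/p\rceil$. On $E$, fix a witness $S_T$. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $5n$ of the $n'$ points.

By Warren's bound, the sets $S_T$ cut out at most $8^N(16e\ell n'/D)^D$ subsets of the extended sample. Under a random reordering, a given subset of size at most $5n$ contains the first $n$ points with probability at most $(5n/n')^n$. Therefore
$$\mathbb P[E]\le2\cdot8^N\Big(\frac{32e\ell n}{pD}\Big)^D(5p)^n\le C^Np^{n-D},$$
using $(n/D)^D\le e^n$. This proves (2).

If $\kappa_N<\tau\sqrt{s/(2N)}$, then some $S_T$ misses fewer than $s/2$ of the $N$ samples, and so contains at least $n$ of them. By (2) and a union bound, this has probability at most $(2C)^Np^{s/2}$. Take $\tau=2t\sqrt{2N/s}$ and use $(N/s)^s\le e^N$. ∎

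## 5 Probability Estimates

In Sections 5–7, constants may depend on $k,\ell,\mathcal D$, but never on $d$ or on the thickness $\eta$ introduced below.

### 5.1 A Determinant Inequality for Two Quadrics

Let $\omega=\frac1{4\pi}\int_{\mathbb R}(1+t^2)^{-k/4}dt$, which is finite because $k\ge4$. For standard Gaussian $Z$, we have $\mathbb Ee^{itq(Z)/2}=(1+t^2)^{-k/4}$. Thus $q(Z)$ has a continuous density whose value at zero is $\omega$.

**Proposition 5.1.** *Let $(Z,Z')$ be Gaussian in $\mathbb R^k\times\mathbb R^k$, with arbitrary mean and covariance $\Sigma\succ0$. Let $P,P'$ be the diagonal blocks of $\Sigma$. For all $\eta>0$,*
$$\mathbb P[|q(Z)|\le\eta]\le2\eta\omega(\det P)^{-1/k},\tag{3}$$
$$\mathbb P[|q(Z)|\le\eta,\ |q(Z')|\le\eta]\le(2\eta\omega)^2(\det P\det P'\det\Sigma)^{-1/(2k)}.\tag{4}$$

*Proof.* Let $Y\sim\mathcal N(m,S)$. Diagonalizing $S^{1/2}JS^{1/2}$ gives
$$|\mathbb Ee^{itq(Y)/2}|=\det(I+t^2SJSJ)^{-1/4}e^{-m^\top W_tm/2},\qquad W_t=(S+t^{-2}JS^{-1}J)^{-1}.\tag{5}$$
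By Fourier inversion, the density of $q(Y)$ is at most $1/(4\pi)$ times the integral of (5). For $A,B\succ0$, Minkowski's inequality $\det(I+t^2AB)^{1/k}\ge1+t^2\det(AB)^{1/k}$ gives
$$\frac1{4\pi}\int\det(I+t^2AB)^{-1/4}dt\le\omega\det(AB)^{-1/(2k)}.\tag{6}$$
This proves (3).

Given $Z$, the vector $Z'$ is $\mathcal N(m(Z),S)$, where $m(z)=Bz+b$, $BPB^\top=P'-S$ and $\det S=\det\Sigma/\det P$. Set $\delta_t=\det(I+PB^\top W_tB)\ge1$.

Complete the square in the product of the density of $Z$ and $e^{-m(z)^\top W_tm(z)/2}$. This product is at most $\delta_t^{-1/2}$ times a Gaussian density whose covariance has determinant $\det P/\delta_t$. By (3),
$$\mathbb E\big[\mathbb 1_{|q(Z)|\le\eta}\,e^{-m(Z)^\top W_tm(Z)/2}\big]\le2\eta\omega(\det P)^{-1/k}\delta_t^{1/k-1/2}\le2\eta\omega(\det P)^{-1/k}\delta_t^{-1/4},$$
where the last step uses $k\ge4$. Moreover,
$$\delta_t=\det(I+(P'-S)W_t)=\frac{\det(I+t^2P'JSJ)}{\det(I+t^2SJSJ)}.$$
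The denominator cancels the determinant in (5). Hence the left side of (4) is at most
$$(2\eta)^2\omega(\det P)^{-1/k}\cdot\frac1{4\pi}\int\det(I+t^2P'JSJ)^{-1/4}dt,$$
and (6) completes the proof. ∎

### 5.2 A Local Expansion

We need the classical Edgeworth expansion in the following form. Let $\chi_j$ be the cumulants of $\mathcal D$, and let $\bar X=X-\mu\mathbf 1$.

**Lemma 5.2.** *Let $U$ have at most $2k$ columns, and rows $U_a$ of norm at most $\epsilon$, with $\epsilon$ small. Suppose that $\Sigma=U^\top U$ has spectrum in $[1/2,2]$. Then, uniformly in its argument, the density of $U^\top\bar X$ equals*
$$(1+\mathcal L_3+\mathcal L_4+\tfrac12\mathcal L_3^2)\gamma_\Sigma+O(\epsilon^3),\qquad\mathcal L_j=\frac{\chi_j}{j!}\sum_a(-U_a\cdot\nabla)^j.$$
*The coefficients of $\mathcal L_j$ are $O(\epsilon^{j-2})$. In particular, the density is $\gamma_\Sigma+O(\epsilon)$.*

*Proof.* The characteristic function is $\prod_a\phi(U_a\cdot t)$, where $\phi$ is that of a centered coordinate. We have $\sum_a|U_a\cdot t|^j\le2\epsilon^{j-2}|t|^j$. For $|t|\le\epsilon^{-1/4}$, expand $\log\phi$ to fourth order and exponentiate. This gives the Fourier transform of the stated main term, with error $O(\epsilon^3(1+|t|)^Ce^{-|t|^2/4})$.

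Next, $|\phi(u)|\le(1+u^2)^{-c}$ for all $u$. Indeed, $|\phi(u)|\le1-u^2/4$ near zero, $|\phi|<1$ away from zero, and $|\phi(u)|\le C/|u|$ because the density has bounded variation. By concavity of $\log(1+x)$ on $[0,\epsilon^2|t|^2]$,
$$\prod_a|\phi(U_a\cdot t)|\le(1+\epsilon^2|t|^2)^{-c/(2\epsilon^2)}.$$
The integral of this over $|t|>\epsilon^{-1/4}$ is $O(e^{-c'/\sqrt\epsilon})$, and the same holds for the transform of the main term. Fourier inversion finishes the proof. ∎

## 6 The Second Moment

### 6.1 The Planted Law

Let $v=1-2/k\in[1/2,1)$. For $M,\eta,w>0$, put
$$\mathcal A=\{z:|z|\le M,\ |q(z)|\le\eta\},\qquad\Lambda(w)=\frac1{2\eta}\int_{\mathcal A}e^{(1-w)|z|^2/2}\gamma(z)\,dz.$$
As $(M,\eta)\to(\infty,0)$, we have $\Lambda(w)\to\omega w^{1-k/2}$. Here (3) bounds the omitted region $|z|>M$ by $O_w(e^{-wM^2/4})$, uniformly in $\eta$.

Since $\log\Lambda$ is convex, the convergence is locally uniform and $-2(\log\Lambda)'(w)\to(k-2)/w$. For large $M$ and small $\eta$, we may therefore choose $w=w(M,\eta)\to v$ with $-2(\log\Lambda)'(w)=k$. Define
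$$h(z)=\frac{\mathbb 1_{\mathcal A}(z)\,e^{(1-w)|z|^2/2}}{2\eta\Lambda(w)},\qquad\nu(dz)=h(z)\gamma(z)\,dz.$$

Then $\nu$ is a probability measure with $\int|z|^2d\nu=k$. In an eigenbasis of $J$, it is invariant under sign changes and under a transitive group of coordinate permutations. Hence **$\nu$ and $\gamma$ have the same moments up to order three.** Also,
$$\int e^{|z|^2/8}d\nu=\frac{\Lambda(w-1/4)}{\Lambda(w)}\le C,\qquad\int h\,dz\le C_M,\qquad h\le C_M/\eta.\tag{7}$$
In this section, a subscript marks dependence on $M$.

Let $\pi$ be the uniform law on matrices $V\in\mathbb R^{d\times k}$ with $V^\top V=I$ and $V^\top\mathbf 1=0$, conditioned on all rows having norm at most $d^{-2/5}$. The conditioning event has probability $1-o(1)$. Note that $V^\top X=V^\top\bar X$.

Put $\alpha_V=\mathbb Eh(V^\top X)$. Let $\mathbb Q_V$ be the law under which $X_1,\dots,X_n$ are i.i.d. with density $h(V^\top x)/\alpha_V$ relative to $\mathcal D^{\otimes d}$. Finally, set
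$$\mathcal E_V=\Big\{\Big\|\frac1n\sum_{i\le n}V^\top X_iX_i^\top V-I\Big\|\le d^{-1/4}\Big\},\qquad L_V=\mathbb 1_{\mathcal E_V}\prod_{i\le n}\frac{h(V^\top X_i)}{\alpha_V}.$$
For two frames $V,V'$ we write
$$R=V^\top V',\qquad U=(V\ \ V'),\qquad\Sigma=U^\top U=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}.$$

**Proposition 6.1.** *There are constants $M$ and $\eta_0,\rho_0,c_0\in(0,1/10)$ with the following property. Suppose that*
$$d\le n\le2kd,\qquad0<\eta\le\eta_0,\qquad\big((n-kd)_++1\big)\log(1/\eta)\le c_0d.$$
*Then, uniformly in such $n$ and $\eta$, as $d\to\infty$:*

(a) $\inf_V\mathbb Q_V[\mathcal E_V]\to1$;

(b) *for each fixed $K\ge0$,* $\displaystyle\iint_{\|R\|\le\rho_0}(1+K\|R\|)\,\mathbb E[L_VL_{V'}]\,d\pi\,d\pi\le1+o(1)$;

(c) *for all large $d$,* $\displaystyle\iint_{\|R\|>\rho_0}\mathbb E[L_VL_{V'}]\,d\pi\,d\pi\le e^{-c_0d}$.

*Proof of (a).* By Lemma 5.2, $\alpha_V=1+O_M(d^{-2/5})$. Likewise, under $\mathbb Q_V$ the bounded vectors $V^\top X_i$ have density $1+O_M(d^{-2/5})$ relative to $\nu$. Apply Chebyshev's inequality. ∎

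### 6.2 Small Overlaps: Proof of Part (b)

We will choose $\rho_0$ independently of $M$. Consider the ratio $\gamma_\Sigma(z,z')/(\gamma(z)\gamma(z'))$ as a function of $R$. Its Taylor coefficients of order at most two at $R=0$ have degree at most two in each of $z$ and $z'$. They therefore have the same integrals against $\nu\otimes\nu$ as against $\gamma\otimes\gamma$. For $\|R\|\le1/10$, its third derivatives are bounded by $Ce^{(|z|^2+|z'|^2)/8}$. By (7),
$$\iint h(z)h(z')\gamma_\Sigma(z,z')\,dz\,dz'\le1+C\|R\|^3,\tag{8}$$
with $C$ independent of $M$.

Apply Lemma 5.2 to $V$, $V'$ and $U$, with $\epsilon=2d^{-2/5}$. The $\mathcal L_3$ terms integrate to zero because $h$ is even. Thus $\alpha_V=1+e_V+O_M(\epsilon^3)$, where $e_V=O_M(\epsilon^2)$ is the contribution of $\mathcal L_4+\mathcal L_3^2/2$.

In the corresponding contribution for $U$, replace $\gamma_\Sigma$ by $\gamma\otimes\gamma$. This costs $O_M(\epsilon^2\|R\|)$. The terms that differentiate only in $z$, or only in $z'$, then give $e_V+e_{V'}$. Every other term has total order four or six, so it has order one, two or three in one of the two variables. It vanishes by moment matching. Together with (8), this gives
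$$\frac{\mathbb E[h(V^\top X)h(V'^\top X)]}{\alpha_V\alpha_{V'}}\le1+2C\|R\|^3+O_M(\epsilon^2\|R\|+\epsilon^3)\le1+C'\|R\|^3+O_M(\epsilon^3).$$
The last step is Young's inequality, and $C'$ is independent of $M$. Since $n\epsilon^3\to0$,
$$\mathbb E[L_VL_{V'}]\le(1+o(1))\,e^{2kC'd\|R\|^3}.$$

Concentration on the sphere gives $(\pi\otimes\pi)[\|R\|>t]\le Ce^{-cdt^2}$. For a small constant $\rho_0$, the variable
$$\mathbb 1_{\|R\|\le\rho_0}(1+K\|R\|)e^{2kC'd\|R\|^3}$$
is therefore bounded in $L^2$ and tends to one in probability. So its mean tends to one. ∎

### 6.3 Large Overlaps: Proof of Part (c)

**Step 1: a tilt adapted to the overlap.** Let $\rho_1,\dots,\rho_k$ be the singular values of $R$. Define $u_j\in[v,1]$ and $\beta_j\in(0,1/2]$ by
$$\rho_j^2=\frac{u_j(u_j-v)}{1-u_jv},\qquad\beta_j=\frac{1-u_jv}{1+u_j}.$$
The first formula is an increasing bijection from $[v,1]$ to $[0,1]$.

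In the singular bases of $R$, the matrix $\Sigma$ splits into blocks $\left(\begin{smallmatrix}1&\rho_j\\\rho_j&1\end{smallmatrix}\right)$. Let $\mathcal B$ act as $\beta_jI_2$ on the $j$-th block. Then $\mathcal B$ has no entries coupling $z$ with $z'$. From $\beta_j(1-\rho_j^2)=1-u_j$, a $2\times2$ computation gives
$$\det(I-\mathcal B\Sigma)=\prod_ju_jv,\qquad I-\mathcal B\Sigma\succeq v^2I,\qquad\Sigma(I-\mathcal B\Sigma)^{-1}=\begin{pmatrix}I/v&*\\ *&I/v\end{pmatrix}.\tag{9}$$

Put $g(y)=\mathbb 1_{\mathcal A\times\mathcal A}(y)e^{y^\top\mathcal By/2}$ and $y_i=U^\top X_i$. On $\mathcal E_V\cap\mathcal E_{V'}$, the sample means of $|y_i|^2/2$ and $y_i^\top\mathcal By_i/2$ are $k+o(1)$ and $\sum_j\beta_j+o(1)$. Hence
$$\mathbb E[L_VL_{V'}]\le\Theta^n,\qquad\Theta=(1+o(1))\frac{e^{(1-w)k-\sum_j\beta_j}}{(2\eta\Lambda(w))^2}\,\mathbb Eg(U^\top X).\tag{10}$$
By (3), $\mathcal A$ has volume $O_M(\eta)$, and $V^\top X$ has bounded density. So we always have $\Theta\le C_M/\eta$.

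**Step 2: Gaussian bounds.** Fix an integer $n_0$, to be chosen below. For $\mathcal I\subset[d]$ with $|\mathcal I|\le n_0$, let
$$\Sigma_{\mathcal I}=\sum_{a\notin\mathcal I}U_aU_a^\top=\Sigma+o(1),\qquad\Delta=\min_{|\mathcal I|\le n_0}\det\Sigma_{\mathcal I}\le1.$$
Step 5 shows that $\Delta>0$ almost surely. Let $Y\sim\mathcal N(b,\Sigma_{\mathcal I})$. For every $b$, (4) gives
$$\mathbb Eg(Y)\le C_M\eta^2(\det\Sigma_{\mathcal I})^{-1/(2k)}.\tag{11}$$

For a sharper bound, multiply the density of $Y$ by $e^{y^\top\mathcal By/2}$. The result is $\det(I-\mathcal B\Sigma_{\mathcal I})^{-1/2}e^{O(|b|^2)}$ times a Gaussian density with covariance $\Sigma_{\mathcal I}(I-\mathcal B\Sigma_{\mathcal I})^{-1}$. Apply (4) to this density and use (9). For $|b|\le d^{-1/5}$ we obtain
$$\mathbb Eg(Y)\le(1+o(1))(2\eta\omega)^2\,v\prod_j(u_jv)^{-\frac{k-1}{2k}}\,(\det\Sigma_{\mathcal I})^{-1/(2k)}.\tag{12}$$

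**Step 3: passing to $\mathcal D$.** Although $V$ and $V'$ have small rows, their joint span may contain sparse vectors. We isolate the coordinates responsible.

Fix a small constant $\epsilon>0$ and start with $\mathcal I=\emptyset$. While $|\mathcal I|<n_0$ and some $a\notin\mathcal I$ has $U_a^\top\Sigma_{\mathcal I}^{-1}U_a>\epsilon^2$, add $a$ to $\mathcal I$. Each addition multiplies $\det\Sigma_{\mathcal I}$ by at most $1-\epsilon^2$. We will use
$$e^{-c|x|}\le C\int\gamma(x-y)e^{-c|y|}dy,\tag{13}$$
which bounds an exponential by a mixture of shifted Gaussians of finite total mass.

Suppose first that the process reaches $|\mathcal I|=n_0$. The isotropic log-concave vector $\Sigma^{-1/2}U^\top X$ has density at most $Ce^{-c|x|}$. By (13), and (11) for the empty set,
$$\mathbb Eg(U^\top X)\le C_M\eta^2(\det\Sigma)^{-1/(2k)}\le C_M\eta^2(1-\epsilon^2)^{n_0/(2k)}\Delta^{-1/(2k)}.\tag{14}$$

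Otherwise, write $U^\top X=b+\Sigma_{\mathcal I}^{1/2}\xi$, where $b=\sum_{a\in\mathcal I}U_a\bar X(a)$ is independent of the isotropic log-concave vector $\xi$. We have $\mathbb P[|b|>d^{-1/5}]=o(1)$. The stopping rule lets us apply Lemma 5.2 to $\xi$. Its density is therefore at most
$$\gamma(x)+C\min\{\epsilon,e^{-c|x|}\}\le\gamma(x)+C\sqrt\epsilon\,e^{-c|x|/2}.$$
Use (12) for the Gaussian term when $|b|\le d^{-1/5}$. Use (11) and (13) for everything else. This gives
$$\mathbb Eg(U^\top X)\le(2\eta\omega)^2\Big[v\prod_j(u_jv)^{-\frac{k-1}{2k}}+C_M\sqrt\epsilon+o(1)\Big]\Delta^{-1/(2k)}.\tag{15}$$

**Step 4: a strict gain.** As $(M,\eta)\to(\infty,0)$, we have $e^{(1-w)k}\omega^2/\Lambda(w)^2\to e^2v^{k-2}$. After inserting (15) into (10), the main coefficient of $\Delta^{-1/(2k)}$ thus tends to
$$e^{2-\sum_j\beta_j}\,v^{k-1}\prod_j(u_jv)^{-\frac{k-1}{2k}}=e^{-\sum_j\psi(u_j)},\qquad\psi(u)=\frac{1+v}4\log\frac uv-\frac{u-v}{1+u}.$$
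Here we used $2/k=1-v$ and $(k-1)/(2k)=(1+v)/4$. Now $\psi(v)=0$ and
$$\psi'(u)=\frac{(1+v)(1-u)^2}{4u(1+u)^2}>0\qquad(v\le u<1).$$
So $\|R\|>\rho_0$ implies $\sum_j\psi(u_j)\ge2c_1$, for some $c_1>0$ depending only on $k$ and $\rho_0$.

Choose first $M$ large and $\eta_0$ small, then $\epsilon$ small, and then $n_0$ large. By (10), (14) and (15), for all large $d$,
$$\Theta\le\min\{e^{-c_1}\Delta^{-1/(2k)},\ C_M/\eta\}.\tag{16}$$

**Step 5: integrating over the frames.** Let $p=(d-n_0-2k-2)/2$. We claim that
$$\iint\Delta^{-p}\,d\pi\,d\pi\le d^{O(1)}.\tag{17}$$
It suffices to treat one set $\mathcal I$ and to drop the conditioning in $\pi$.

Let $\Pi$ be the orthogonal projection onto $H=\{x\perp\mathbf 1:x_a=0\text{ for }a\in\mathcal I\}$. Let $H_j$ be the subspace of $H$ orthogonal to the first $j-1$ columns of $U$, so $\dim H_j\ge2p+2$. We have $\Sigma_{\mathcal I}\succeq U^\top\Pi U$. By Gram–Schmidt, $\det(U^\top\Pi U)$ is the product over $j$ of the squared length of the projection of column $j$ onto $H_j$.

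Given the earlier columns, column $j$ is uniform on the unit sphere of a subspace containing $H_j$. That squared length therefore stochastically dominates a $\mathrm{Beta}(p+1,d/2-p-1)$ variable. The moment of order $-p$ of this variable is
$$\frac{\Gamma(d/2)}{\Gamma(p+1)\Gamma(d/2-p)}=d^{O(1)}.$$
This proves (17).

In $\Theta^n$, apply the first bound of (16) to $\min\{n,2kp\}\ge d$ factors and the second bound to the rest. The integral in (c) is then at most
$$d^{O(1)}e^{-c_1d}(C_M/\eta)^{(n-kd)_++O(1)}.$$
For sufficiently small $c_0$, the hypothesis on $\eta$ makes this at most $e^{-c_0d}$. ∎

## 7 Lower Bounds: Proofs of Theorems 2.1(b) and 2.2(b)

From now on, $M$ is the constant of Proposition 6.1.

### 7.1 Proof of Theorem 2.2(b)

Let $\eta=e^{-c_0d/s}$. If $\eta>\eta_0$, it is enough to show $\kappa_N\le C$ with high probability. This follows by testing $T=e_1^{\otimes\ell}$.

Otherwise $s\le d$, and Proposition 6.1 applies with $n=N$. The variable $\int L_V\,d\pi$ has mean $1-o(1)$ and second moment at most $1+o(1)$. So it is positive with probability $1-o(1)$. In that case some $V$ has $V^\top X_i\in\mathcal A$ for all $i$.

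Consider $T(x)=z_1^{\ell-2}q(z)$ with $z=V^\top x$. By Lemma 3.1 it is a limit of forms of rank at most $k$. Its Frobenius norm is a positive constant, because $V^\top V=I$. Finally, $|T(X_i)|\le M^{\ell-2}\eta$ for all $i$. Hence $\kappa_N\le C\eta$. ∎

### 7.2 From Approximate to Exact Solutions

**Lemma 7.1.** *Let $\Psi$ be a $C^2$ map between Euclidean spaces, and let $H\ge1$. Suppose that $\sigma_{\min}(D\Psi(A))\ge1/H$, that $\|D^2\Psi\|\le H$ on the unit ball around $A$, and that $|\Psi(A)|\le1/(4H^3)$. Then $\Psi$ has a zero within $2H|\Psi(A)|$ of $A$.*

*Proof.* Let $G$ be the pseudoinverse of $D\Psi(A)$. The map $x\mapsto x-\Psi(A+Gx)$ is a $\frac12$-contraction of the ball $|x|\le2|\Psi(A)|$ into itself. Its fixed point gives the zero. ∎

This zero is a limit of explicit iterates, so it depends measurably on the data. The next lemma supplies the hypothesis on $\sigma_{\min}$.

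**Lemma 7.2.** *Let $m\in\{2,\ell\}$, $f=f_m$, $d\ge2k$ and $H\ge2$. Let $A\in\mathbb R^{d\times k}$ have singular values in $[1/H,H]$. Let $G(x)=x\nabla f(A^\top x)^\top$ be the gradient of $f(A^\top x)$ with respect to $A$. For every subspace $\mathcal H\subset\mathbb R^{d\times k}$ of dimension at most $N_m^*-2$ and all $0<\eta\le\tau$,*
$$\mathbb P\big[|X|\le H,\ |A^\top X|\ge1/H,\ |f(A^\top X)|\le\eta,\ \operatorname{dist}(G(X),\mathcal H)\le\tau\big]\le H^C\eta\,\tau^{1/m^2}.$$

*Proof.* Let $\mathfrak g=\{B\in\mathbb R^{k\times k}:\langle\nabla f(y),B^\top y\rangle\in\mathbb Rf\}$. For $m\ge3$ the monomials $y_i^{m-1}y_j$ are distinct, so $\mathfrak g=\mathbb RI$. For $m=2$, its dimension is $\binom k2+1$. In both cases $\dim\mathfrak g=kd-N_m^*+1$. Hence there is $W$ with $\|W\|_F=1$ orthogonal to $\mathcal H+A\mathfrak g$.

Write $W=AB+QB'$, where $Q$ has $k$ orthonormal columns and $Q^\top A=0$. With $y=A^\top X$ and $y'=Q^\top X$,
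$$\langle G(X),W\rangle=g(y,y'):=\langle\nabla f(y),B^\top y+B'^\top y'\rangle.$$
The coefficients of $g$ are $O(H)$. The linear map $(B,B')\mapsto g\bmod\mathbb Rf$ depends only on $k$ and $m$, and its kernel is $\mathfrak g\times\{0\}$. Since $\operatorname{dist}(W,A\mathfrak g)=1$, the pair $(B,B')$ is at distance at least $1/H$ from this kernel. Thus $\operatorname{dist}(g,\mathbb Rf)\ge c/H$.

The density of $(y,y')$ is at most $CH^k$. It therefore suffices to bound, for each $i\le k$, the volume of
$$\{|(y,y')|\le2H^2,\ |y_i|\ge1/(kH),\ |f|\le\eta,\ |g|\le\tau\}.\tag{18}$$

Let $\operatorname{Res}$ be the resultant of $f$ and $g$ in $y_i$, both taken with formal degree $m$. It is a form of degree $m^2$ in the other variables. It is homogeneous of degree $m$ in $g$, and it depends only on $g\bmod\mathbb Rf$. The form $f$ is irreducible, since $k\ge3$, and its leading coefficient in $y_i$ is $\pm1$. So $\operatorname{Res}\not\equiv0$ whenever $g\notin\mathbb Rf$. By compactness, its coefficient norm is at least $c\operatorname{dist}(g,\mathbb Rf)^m\ge H^{-C}$.

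Sylvester's determinant gives $\operatorname{Res}=af+bg$ with $|a|,|b|\le H^C$ on (18). Thus $|\operatorname{Res}|\le H^C\tau$ there. Apply Carbery–Wright to the uniform law on a ball. It confines the variables other than $y_i$ to a set of volume at most $H^C\tau^{1/m^2}$. Once these are fixed, the conditions $|f|\le\eta$ and $|y_i|\ge1/(kH)$ confine $y_i$ to a set of length at most $H^C\eta$. ∎

### 7.3 Putting Everything Together: Proof of Theorem 2.1(b)

The events $\mathcal R_N$ increase with $N$, so we take $N=N_\ell^*-1$. Apply Proposition 6.1 with
$$n=N_2^*-1,\qquad\eta=e^{-\sqrt d}.$$
Then $0\le N-n\le\binom k2$. All estimates below are uniform in $V$.

**Step 1: the first $n$ samples.** Under $\mathbb Q_V$, each $X_i$ has density at most $C/\eta$ relative to $\mathcal D^{\otimes d}$. Write $Z_i=V^\top X_i$. We claim that the following event $\mathcal G_V$ has $\mathbb Q_V$-probability $1-o(1)$:

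- $|X_i|\le d^2$ for all $i\le n$;
- $|Z_i(1)|\ge d^{-4}$ for all $i\le n$;
- the matrix with rows $X_i\nabla q(Z_i)^\top\in\mathbb R^{dk}$, $i\le n$, has $\sigma_{\min}\ge d^{-C}$.

The first property follows from $\mathbb P[|X|>d^2]\le e^{-d}$.

For the second, apply (3) with covariance $\operatorname{diag}(\tau^2,1,\dots,1)$, where $\tau\le1$. It shows that $\mathcal A\cap\{|z_1|\le\tau\}$ has volume at most $C\eta\tau^{1-2/k}\le C\eta\sqrt\tau$. Take $\tau=d^{-4}$ and a union bound.

For the third, condition on all samples but one. Apply Lemma 7.2 with $m=2$, $A=VO^\top$ and $H=d^4$, and with $\tau$ a sufficiently small power of $1/d$. The other rows span a space of dimension at most $N_2^*-2$, and the factor $\eta$ in the lemma cancels the density bound. So with probability $1-o(1)$ every row is at distance at least $\tau$ from the span of the others. This gives $\sigma_{\min}\ge\tau/\sqrt n$ and proves the claim.

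On $\mathcal G_V$, consider $\Psi(W)=(F_\theta(W^\top X_i))_{i\le n}$. By Lemma 3.1, $|\Psi(V)|\le C\sqrt n(\eta+\theta)$, and the rows of $D\Psi(V)$ are
$$Z_i(1)^{\ell-2}X_i\nabla q(Z_i)^\top+O(d^2(\eta+\theta)).$$
The second derivatives of $\Psi$ on the unit ball around $V$ are at most $d^C$. None of these exponents depends on $\theta$. Fix $\theta=d^{-K'}$ for a sufficiently large constant $K'$. Lemma 7.1 then gives $\widetilde V$, a function of $V,X_1,\dots,X_n$, with
$$\Psi(\widetilde V)=0,\qquad\|\widetilde V-V\|_F\le d^{-2},\qquad\sigma_{\min}(D\Psi(\widetilde V))\ge d^{-C}.\tag{19}$$

**Step 2: planting the remaining samples.** Let $\mathcal A'=\{z:1/2\le|z|\le2,\ |F_\theta(z)|\le\eta\}$. The form $z_1^{\ell-2}q(z)$ vanishes at $e_1$, and its $z_k$-derivative there is $2$. Hence, for small $\theta$, $F_\theta$ has a zero on every segment in direction $e_k$ across a suitable fixed box around $e_1$. Its gradient is bounded there, so $\mathcal A'$ has volume at least $c\eta$.

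For a fresh sample $X$, put
$$p_V=\mathbb P[\widetilde V^\top X\in\mathcal A'\mid\widetilde V],\qquad L_V'=\prod_{n<i\le N}\frac{\mathbb 1\{\widetilde V^\top X_i\in\mathcal A'\}}{p_V}.$$
By (19), $\widetilde V^\top X$ has mean $o(1)$. By Lemma 5.2, its density is $\gamma+o(1)$. Thus $p_V\ge c\eta$. If $\|R\|\le\rho_0$, the same lemma shows that $(\widetilde V^\top X,\widetilde V'^\top X)$ has density $\gamma\otimes\gamma+O(\|R\|)+o(1)$. Since $\gamma$ is bounded below on $\mathcal A'$, whenever both corrected frames are defined we have
$$\mathbb E[L_V'L_{V'}'\mid X_1,\dots,X_n]\le\begin{cases}1+C\|R\|+o(1),&\|R\|\le\rho_0,\\(C/\eta)^{\binom k2},&\text{always.}\end{cases}\tag{20}$$

**Step 3: an exact solution under the planted law.** Condition on first-stage samples in $\mathcal G_V$, and weight the remaining samples by $L_V'$. Let $A=\widetilde VB_\theta^\top$, so that $f_\ell(A^\top x)=F_\theta(\widetilde V^\top x)$. The singular values of $A$ lie in $[d^{-C},d^C]$.

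The map $\Phi(A')=(f_\ell(A'^\top X_i))_{i\le N}$ satisfies $|\Phi(A)|\le C\eta$. By (19) and Lemma 3.1, the first $n$ rows of $D\Phi(A)$ have $\sigma_{\min}\ge d^{-C}$.

Reveal the remaining samples one at a time. Each has density at most $C/\eta$ and satisfies $|A^\top X_i|\ge d^{-C}$. The preceding rows span a space of dimension at most $N_\ell^*-2$. By Lemma 7.2 with $m=\ell$, with probability $1-o(1)$ we have $|X_i|\le d^2$ and the new row is at distance at least $d^{-C}$ from that span.

If a matrix has $\sigma_{\min}\ge1/H$ with $H\ge1$, then appending a row of norm at most $H$ at distance at least $1/H$ from its row span leaves $\sigma_{\min}\ge1/(3H^3)$. We append boundedly many rows, so $\sigma_{\min}(D\Phi(A))\ge d^{-C}$.

The second derivatives of $\Phi$ are polynomially bounded near $A$, while $\eta=e^{-\sqrt d}$. Lemma 7.1 therefore gives a zero $A'$ of $\Phi$ with $\|A'-A\|_F\le d^C\eta$. This $A'$ has full column rank. So $x\mapsto f_\ell(A'^\top x)$ is a nonzero form of rank at most $k$ that vanishes at all $N$ samples, and $\mathcal R_N$ fails.

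**Step 4: returning to the original law.** Let
$$\mathcal Z=\int L_V\,\mathbb 1_{\mathcal G_V}\,L_V'\,d\pi,$$
where the integrand is zero whenever $L_V\mathbb 1_{\mathcal G_V}=0$. Proposition 6.1(a) and Steps 1 and 3 give $\mathbb E[\mathcal Z\mathbb 1_{\mathcal R_N^c}]=1-o(1)$. Proposition 6.1(b), (c) and (20) give
$$\mathbb E\mathcal Z^2\le1+o(1)+e^{-c_0d}\big(Ce^{\sqrt d}\big)^{\binom k2}=1+o(1).$$
By Cauchy–Schwarz,
$$\mathbb P[\mathcal R_N^c]\ge\frac{(\mathbb E[\mathcal Z\mathbb 1_{\mathcal R_N^c}])^2}{\mathbb E\mathcal Z^2}=1-o(1).\qquad∎$$

## 8 Proof of Proposition 2.3

Let $T_A(x)=f_\ell(A^\top x)$. Signs can be absorbed over $\mathbb C$, so $D$ is the maximal rank of the differential of $A\mapsto T_A$. Generically this rank is attained and $T_A$ is irreducible over $\mathbb C$. Indeed, both conditions are Zariski open, and a signed sum of three independent $\ell$-th powers is irreducible.

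Let $\Omega$ be the interior of the support of $\mathcal D^{\otimes d}$. The set of $A$ for which $T_A$ takes both signs on $\Omega$ is open. It is nonempty: take the first two columns dual to two independent points of $\Omega$, and the other columns zero. Fix a generic $A$ in this set.

If an irreducible real polynomial changes sign on a connected open set, it divides every polynomial vanishing on its zeros in that set [BCR98, §4.5]. So only multiples of $T_A$, among forms of degree $\ell$, vanish on all zeros of $T_A$ in $\Omega$. We can therefore choose such zeros $x_1,\dots,x_{D-1}$ whose evaluation functionals are independent on the range of the differential at $A$.

By the implicit function theorem, every tuple near $(x_1,\dots,x_{D-1})$ consists of zeros of some $T_{A'}\ne0$. These tuples have positive probability. Hence $\mathbb P[\mathcal R_{D-1}]<1$. ∎
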